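# On Recognizing the Conical Sets of Oriented Matroids

Claude

*Autonomous unpublished manuscript*

The sign patterns of a linear subspace form an oriented matroid, and the orthants met by an open convex cone form a lopsided set. Lawrence conjectured that the passage from subspaces to cones by slack variables has a combinatorial counterpart: every lopsided set should be a fiber of a uniform oriented matroid. We show that this fails, and that no finite list of excluded minors repairs it. There is a constant d such that, for every m, some lopsided set of dimension at most d is not a fiber of any oriented matroid, although all its minors on at most m elements come from real polyhedral cones. Moreover, it is NP-hard to decide whether a lopsided set of dimension at most d, given by the list of its members, is a fiber.

Key words: Convex cones; duality; excluded minors; lopsided sets; NP-hardness; oriented matroids; polarity.

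## 1. Introduction

Two sign vectors X, Y ∈ {+,0,−}^E are *orthogonal* if the products $X_eY_e$ either all vanish or take both signs. The sign vectors of a real subspace are orthogonal to those of its orthogonal complement. Oriented matroids [3] axiomatize this situation. The two families are then called *covectors* and *vectors*, and covectors without zeros are *topes*.

Tucker's form [1] of linear programming duality speaks only of signs. It holds in every oriented matroid (Bland [4]; apply [3, Theorem 10.1.13] to a minor):

**THEOREM M:** *Partition the elements of an oriented matroid into* {o}, {x}, J, F, G. *Call a covector X feasible if $X_o=+$, $X_J=0$, $X_G\ge0$, and a vector Y feasible if $Y_x=+$, $Y_F=0$, $Y_G\ge0$. If both kinds exist, then some feasible pair satisfies $X_eY_e=0$ for all e ∈ G.*

We call such a pair *orthogonal solutions*, following Witzgall [2], who extended Tucker's theorem to complementary polar conical sets $P+C$ and $Q+C^p$. For polyhedral cones he deduced the extension from the linear case by introducing additional variables. Indeed, a polyhedral cone is what remains of a subspace when some coordinates are required to be nonnegative and are then dropped. Accordingly, a nonempty set L ⊆ {+,−}^E is called a *fiber* if some oriented matroid on a finite set E ∪ G satisfies

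$$L=\{T_E \mid T \text{ is a tope},\ T_G=+\}.$$

Neither G nor the rank is bounded in advance. If the oriented matroid can be taken from a real subspace, then L is *realizable*. In that case L lists the open orthants met by a polyhedral cone.

Polarity also has an intrinsic combinatorial form. A *cube* of L is a sign vector such that every way of filling its zeros with signs gives a member of L. These zeros are the *directions* of the cube, and the *dimension* of L is the largest number of directions of a cube. Lawrence [5] calls L *lopsided* if, for every partition of E into S and S′, either L has a cube with directions S or the complement of L has a cube with directions S′. For the orthants met by an open cone C, this is the theorem of the alternative for C and $C^p$.

Does the combinatorial theory of cones reduce to that of subspaces, as the real theory does? Lawrence conjectured that it does: every lopsided set should be a fiber, even of a uniform oriented matroid. Bandelt, Chepoi and Knauer [6] record this conjecture and extend it to all complexes of oriented matroids. The extended conjecture was recently refuted [7] by complexes that are not upper sets of any oriented matroid on the same elements. That obstruction cannot occur for a lopsided set, since the free oriented matroid always serves. We know of no published lopsided counterexample.

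Our aim is to show that the fibers among lopsided sets have no description by finitely many excluded minors, nor, unless P = NP, any efficiently testable description.

We shall use the following facts ([5]; [8, Section 3]).

(1) The direction sets of the cubes of L number at most |L|, with equality exactly if L is lopsided.

(2) Complements and coordinate projections of lopsided sets are lopsided. A lopsided set is connected under single sign changes. The cells of a simple affine hyperplane arrangement that meet an open convex set form a lopsided set.

## 2. Propositions

Let L be lopsided. Prescribe values +, − or 0 at some elements, and take the cubes of L that have these values and no other zeros. Drop the prescribed elements and erase any number of further ones. The resulting set, if nonempty, is a *minor* of L. Minors are lopsided, and minors of minors are minors [8]. Minors of fibers are fibers, and likewise for realizable sets: prescribing a sign moves an element into G, prescribing 0 contracts it, and erasing deletes it.

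There is a constant d for which the following two theorems hold.

**THEOREM H:** *It is NP-hard to decide whether a lopsided set of dimension at most d, given by the list of its members, is a fiber.*

**THEOREM L:** *For every m there is a lopsided set of dimension at most d which is not a fiber, although each of its minors on at most m elements is realizable. Hence there are infinitely many minor-minimal lopsided sets of dimension at most d that are not fibers.*

By contrast, Knauer and Marc [9] recognize lopsided sets, oriented matroids and their complexes in polynomial time, and obtain finite lists of excluded minors in bounded rank. Negative results of the present kind are known for orientability of matroids [10] and for realizability of oriented matroids [11]. Here, however, one must exclude all oriented matroids, realizable or not, with any number of additional elements. Our constant d is very large. We do not show that the problem in *Theorem H* belongs to NP, or even that it is decidable.

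Both theorems come from one construction. A *demand system* consists of a finite simple graph without cycles of length 3 or 4, together with a family of *demands*. A demand K consists of a vertex c, its *apex*, and a set $N_K$ of at least two neighbors of c. For distinct demands with the same apex, neither set may contain the other. Put $V_K=N_K\cup\{c\}$. An orientation of the graph *meets K j times* if at least j of the edges between c and $N_K$ leave c. It is *graded* if some integer function λ increases by 1 along every directed edge.

**THEOREM C:** *Fix Δ ≥ 2. Given a demand system of maximum degree at most Δ and a subset 𝒦 of its demands, one can construct in polynomial time a lopsided set $L_{\mathcal K}$ whose dimension is bounded in terms of Δ. Writing L for the set belonging to all demands, we have:*

(i) *If L is a fiber, then some orientation meets every demand once.*

(ii) *If some orientation meets every demand in 𝒦 twice, then $L_{\mathcal K}$ is a fiber.*

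(iii) *If the orientation in* (ii) *is graded, then $L_{\mathcal K}$ is realizable.*

(iv) *For m ≥ 1, every minor of L on at most m elements is a minor of some $L_{\mathcal K}$ with |𝒦| ≤ m.*

We first deduce the two main theorems.

PROOF OF THEOREM L: Let m ≥ 1. Take a connected, bipartite, 5-regular graph of girth greater than $2\cdot3^m$ (from [12], passing to a double cover if necessary). Let any three neighbors of any vertex form a demand. An orientation meeting all demands would have all outdegrees at least 3, whereas their average is 5/2. By (i), L is not a fiber.

Now consider at most m demands. Choose a nonempty set S of at most m vertices on one side of the bipartition, such that every apex is within distance s = 1 of S. As long as two members of S are within distance 2s, discard one and triple s. At the end $s\le3^m$, and every apex has a unique shortest path to S.

The distance from S changes by exactly 1 along each edge. It therefore defines a graded orientation, in which each apex has at most one entering edge. Each chosen demand is met twice. The assertion on minors follows from (iii) and (iv). A smallest minor of L that is not a fiber must then have more than m elements.—

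PROOF OF THEOREM H: Satisfiability is NP-complete for formulas with two or three distinct variables per clause and at most three occurrences per variable [13]. In the incidence graph of such a formula, call the following sets of edges *requests*:

- at a clause, the set of all its edges;
- at a variable, each pair consisting of a positive and a negative occurrence.

The formula is satisfiable exactly if each edge can be awarded to one of its ends so that every request contains an edge awarded to its vertex. Given a satisfying assignment, award the true occurrences to the clauses and the others to the variables. Conversely, the literals awarded to clauses never contradict each other.

Fix a projective plane of large order k, with n = k²+k+1 points. Choose seven disjoint sets of points and seven disjoint sets of lines, each of size ⌊n/7⌋. Greedily assign a point set to each variable and a line set to each clause, so that vertices at distance 2 receive different sets.

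Replace each vertex by one copy for each member of its set. Join copies of adjacent vertices if the point and the line are incident. The new graph maps to the incidence graph of the plane, injectively on each neighborhood. It therefore has no cycles of length 3 or 4, and its degrees are at most k+1. For each request and each copy of its vertex, let every choice of two edges over each edge of the request be a demand.

If the formula is satisfiable, orient all edges away from the end to which the underlying edge is awarded. Every demand is met twice, so L is a fiber by (ii).

Conversely, let L be a fiber, and take the orientation from (i). Say that a copy *holds* an underlying edge if at most one of its edges over that edge enters it. Each copy holds some edge of each request at its vertex. Award an edge to an end if at least a third of the copies of that end hold it. Then every request is served.

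Suppose an edge were awarded to both ends. We would obtain a set S of points and a set S′ of lines, each of size between n/22 and n/7, with at most |S|+|S′| ≤ n incidences. But the eigenvalue bound for projective planes [14] gives at least

$$\frac{(k+1)|S||S'|}{n}-\sqrt{k|S||S'|}\ \ge\ n\Big(\frac{k+1}{22^2}-\sqrt k\Big)$$

incidences, which exceeds n for large k. Hence the formula is satisfiable.—

## 3. Construction

Each demand will be represented by a flat in a common horizontal hyperplane. A distinguished element x will describe a floor that passes just below these flats, but rises above each flat of 𝒦 at one spot beyond its apex.

Put q = Δ²+1, ν = 1+Δ+Δ²+Δ³ and r = 2ν+1. Color the graph with q colors so that vertices at distance at most 2 differ. For a demand K and a color κ, let $K_\kappa$ be the member of $V_K$ of color κ. If there is none, let $K_\kappa$ be a new auxiliary vertex of that color, used only for K.

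Number all vertices, auxiliary ones included, by b = 1, 2, …, and put

$$\xi_i(b)=b^i+\epsilon_{b,i}\quad(i<r),\qquad \xi_r(b)=-\sum_{i<r}\xi_i(b).$$

The $\epsilon_{b,i}$ are algebraically independent positive reals, each sufficiently small in terms of the preceding ones. For any fixed j, the numbers $\xi_i(b)$ with i ≠ j are algebraically independent.

In $\mathbb R^q\times\mathbb R^r$, with coordinates (y, ξ), let $R_b$ consist of the unit vector of the color of b and of ξ(b). We write $y_b$ for the coordinate of that color. Define linear forms

$$w=\sum_\kappa y_\kappa,\quad z=\sum_i\xi_i,\quad \ell_{K,i}=\sum_\kappa \xi_i(K_\kappa)\,y_\kappa,\quad f_{K,i}=\xi_i-\ell_{K,i}.$$

Then $\sum_i f_{K,i}=z$ for each K. The common kernel $\Phi_K$ of these r forms is spanned by the points $R_{K_\kappa}$. Let $\mathcal A_0$ be the arrangement given by w, the $y_\kappa$ and the $f_{K,i}$. We need four properties.

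(3) *Any nonnegative values prescribed at no more than ν points $R_b$ are taken by a linear form that is positive at all other $R_b$.*

The first r−1 coordinates of the ξ(b) give a slightly perturbed cyclic polytope, in which any ν vertices span a simplex face. Interpolate the values, and add a large multiple of a form exposing that face.—

(4) *If $\sum\alpha_bR_b\in\Phi_K$, where the vertices b have distinct colors, then $\alpha_b=0$ unless b is one of the $K_\kappa$.*

Indeed, the nonzero differences $\xi(b)-\xi(K_\kappa)$, with κ the color of b, are at most q generic vectors in a space of dimension r−1.—

(5) *Every flat of $\mathcal A_0$ on which z vanishes lies in some $\Phi_K$.*

For each i, some form $f_{K(i),i}$ vanishes on the flat, since otherwise the flat contains the ith unit vector of $\mathbb R^r$. After elimination of ξ, the flat is a subspace Λ of $\mathbb R^q$. It is given by at most q equations, each either rational or of the form $\ell_{K,i}=\ell_{K',i}$. Choose an index j occurring in none of them, and put K = K(j). The hypothesis says that

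$$\sum_{i\ne j}(\ell_{K(i),i}-\ell_{K,i})$$

vanishes on Λ. For one i ≠ j, double all the numbers $\xi_i(b)$. This defines an automorphism of the field generated by the numbers with index other than j. It preserves each equation of Λ up to a factor, doubles the ith term of the sum, and fixes the other terms. So each term vanishes on Λ, and the flat lies in $\Phi_K$.—

(6) *Dependent sets of forms in $\mathcal A_0$ remain dependent when the ξ(b) are changed arbitrarily.*

Suppose a minimal dependent set involves j values of the index i. Each occurs at least twice, and the set has at most q+j+1 members. Thus j ≤ q+1 < r. The dependence concerns only algebraically independent numbers, so it holds identically.—

We now perturb the arrangement. Adjoin positive infinitesimals $\delta_{K,i}$, and after them $\delta'_{K,i}$, each infinitesimal over the field obtained so far. For K with apex c put

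$$\tilde f_{K,i}=(f_{K,i}-\delta_{K,i}\,y_c)-\delta'_{K,i}\,w.$$

Sufficiently small real numbers give the same sign vectors. The *standard part* of a set consists of the real points infinitely near to its finite points.

(7) *Adjoin the perturbed forms, and the intermediate forms in parentheses, to a real arrangement containing $\mathcal A_0$. The standard part of each flat or closed face of the enlarged arrangement is a flat or closed face, respectively, of the real one.*

By induction, it suffices to adjoin one form e+δe′, where e and e′ are already present. Its kernel cuts an old flat Ψ in a flat whose standard part is Ψ ∩ {e=0}, or Ψ ∩ {e′=0} if e vanishes on Ψ. On an old closed face Ψ, neither e nor e′ changes sign. Each piece of Ψ therefore has standard part Ψ, Ψ ∩ {e=0} or Ψ ∩ {e=e′=0}.—

Let E consist of the $y_\kappa$ and the $\tilde f_{K,i}$. In the affine space w = 1 they form a simple arrangement, because the $\delta'_{K,i}$ are generic translations. Identify each cell with its sign vector t, and denote its standard part by t°. Let P be the convex hull of the points $R_b$ for the vertices of the graph, and define

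$$B=\{t\mid t^\circ\cap P\neq\emptyset\},\qquad A_0=\{t\in B\mid z<0\text{ somewhere on }t^\circ\}.$$

The sets t° are closed, convex and finite in number. Consequently:

(8) *For every sufficiently small open convex neighborhood Ω of P, the set B consists of the cells meeting Ω. For small real ε > 0, the set $A_0$ consists of the cells meeting Ω ∩ {z < −ε}.*

Both are therefore lopsided, of dimension at most q+r−1.

For a demand K with apex c, let $U_K$ be the set of its r perturbed forms. Let $J_K$ consist of $U_K$ and all $y_\kappa$ except $y_c$. For $b\in N_K$ put $J_{K,b}=J_K\setminus\{y_b\}$. The unperturbed forms of $J_K$ are affine coordinates centered at $R_c$, and $\sum_i f_{K,i}=z$. Hence:

(9) *Every sign pattern on $J_K$ occurs in B. It occurs in $A_0$ exactly if it is not positive on all of $U_K$.*

Next consider the point

$$a_K(\tau)=R_c+\tau\sum_{b\in N_K}(R_c-R_b).$$

Let $Q_K$ be the sign vector of the unperturbed forms of E at this point, for small τ > 0. For K′ ≠ K we have $V_K\not\subseteq V_{K'}$, since there are no triangles and demands with the same apex are incomparable. By algebraic independence, no $f_{K',i}$ vanishes identically along $a_K(\tau)$.

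So the zeros of $Q_K$ are $U_K$ and the set $Z_K$ of colors absent from $V_K$. The corresponding forms are independent, and z vanishes at $a_K(\tau)$. Looking at nearby points, we find:

(10) *$Q_K$ is a cube of B and is negative at $y_b$ for all $b\in N_K$. Those of its members that are not positive on all of $U_K$ lie in $A_0$. For K′ ≠ K, the cube $Q_K$ has a negative entry in $U_{K'}$.*

Let $A_{\mathcal K}$ be the union of $A_0$ and the cubes $Q_K$ with K ∈ 𝒦. With one new element x, define

$$L_{\mathcal K}=(B\times\{-\})\cup(A_{\mathcal K}\times\{+\}).$$

Each $Q_K$ adds $2^{|Z_K|}$ members to $A_0$. It also adds as many new direction sets, namely those between $U_K$ and $U_K\cup Z_K$. By (1), $A_{\mathcal K}$ is lopsided. The direction sets of $L_{\mathcal K}$ include those of B, and those of $A_{\mathcal K}$ with x added. By (1) again, $L_{\mathcal K}$ is lopsided. Its dimension is at most q+r.

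The space has fixed dimension. By (8), listing $L_{\mathcal K}$ therefore takes polynomially many sign tests on polynomials of bounded degree in the small parameters. Treat these parameters, including the margin of Ω, as successively smaller symbols. Each sign is then that of a leading coefficient, and the construction runs in polynomial time.

The purpose of the $\delta_{K,i}$ is to make two flats sharing an edge pass over and under each other:

(11) *Let K, K′ have apexes c, b, where $b\in N_K$ and $c\in N_{K'}$. A cube of B with directions $J_{K,b}$ that is negative at $y_b$ is positive on $U_{K'}$.*

The convex hull of the cells of this cube contains a point having the cube as its sign vector. There $y_b+y_c=1$, $y_b<0$, and all other $y_\kappa$ vanish. Hence $f_{K,i}=f_{K',i}$ at this point. Since $\tilde f_{K,i}=0$, we obtain

$$\tilde f_{K',i}=\delta_{K,i}\,y_c-\delta_{K',i}\,y_b+\delta'_{K,i}-\delta'_{K',i}>0.\ \text{—}$$

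## 4. Proofs

It remains to prove the four assertions of *Theorem C*. For (i) we maximize x along each edge by means of *Theorem M*. For (ii) we build the floor from linear pieces whose heights agree only up to positive factors, in the spirit of the non-Euclidean programs of Edmonds, Fukuda and Mandel [3, Chapter 10].

PROOF OF (i): Let L be the fiber of an oriented matroid 𝒪 on E ∪ {x} ∪ G. Write A for the set $A_{\mathcal K}$ belonging to all demands.

We use the Farkas lemma [3, Section 3.4]. For an element e and a partition J, F, G of the other elements, there is either a covector with $X_e=+$, $X_J=0$, $X_G\ge0$, or a vector with $Y_e=+$, $Y_F=0$, $Y_G\ge0$. In particular, if a sign pattern on a subset occurs in no tope, then some nonzero vector supported on that subset agrees with the pattern on its support.

Extend the dual of 𝒪 lexicographically by an element o, using all elements of G with positive signs [3, Proposition 7.2.4]. Dualize back to obtain $\hat{\mathcal O}$. The nonzero vectors of $\hat{\mathcal O}$ restrict precisely to the nonzero vectors of 𝒪. A vector of 𝒪 with $Y_G\ge0$ and $Y_G\ne0$ has a lift with $Y_o=+$, as one sees by writing it as a conformal composition of circuits.

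(12) *If X is a covector of $\hat{\mathcal O}$ with $X_o=+$ and $X_G\ge0$, then $X_E$ is a cube of B.*

Suppose some filling t of $X_E$ is not in B. Choose a minimal D ⊆ E such that $t_D$ does not occur in B. There is a nonzero vector Y of 𝒪, supported on D ∪ G, with $Y_G\ge0$ and $Y_et_e\ge0$ on D.

If $Y_G\ne0$, its lift is not orthogonal to X. If $Y_G=0$, then its support is D by minimality, and −Y shows that $-t_D$ does not occur in B either. But all neighbors of $t_D$ occur, again by minimality. So the complement of the projection of B to D is disconnected, contrary to (2).—

Now let J be one of the sets $J_K$ or $J_{K,b}$, and put F = E∖J. We check the hypotheses of *Theorem M* in $\hat{\mathcal O}$.

Without a feasible covector, 𝒪 would have a nonzero vector supported on J ∪ G and nonnegative on G. This is impossible, since all patterns on J occur in B.

Without a feasible vector, 𝒪 would have a covector with $X_x=+$, $X_J=0$, $X_G\ge0$. Composing it with the topes of the fiber would show that all patterns on J occur in A. But by (9) and (10), a member of A that is positive on $U_K$ lies in $Q_K$. It is thus negative at every $y_{b'}$ with $b'\in N_K$, and J contains at least one such element.

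We may therefore fix orthogonal solutions $X^J$, $Y^J$ for each J. They obey the following sign rule. It is a form of the unique sink condition [15]; compare [8] and the use of oriented matroid programs in [16].

(13) *Let X, Y belong to J, and X′, Y′ to J′. Among the products $X_eY'_e$ for e ∈ J′∖J and $X'_eY_e$ for e ∈ J∖J′, if one is positive then another is negative.*

Eliminate o between X and −X′ to get a covector W. Eliminate x between Y′ and −Y to get a vector Z. On the symmetric difference of J and J′, the products $W_eZ_e$ are those listed. They vanish on the rest of E and at o and x.

For e ∈ G, the relation $W_e=+$ forces $X_e=+$, hence $Y_e=0$ and $Z_e\ge0$. Similarly, $W_e=-$ forces $Z_e\le0$. So no product on G is negative, and (13) follows from the orthogonality of W and Z.—

Since $Y^J_x=+$, orthogonality requires every t ∈ A to have $t_eY^J_e=-$ for some e ∈ J. By (9), it follows that $Y^J$ is positive on $U_K$. Taking t in $Q_K$ shows further that $Y^{J_K}$ is positive at $y_b$ for some $b\in N_K$. Choose one such b, and say that K *claims* the edge from its apex to b.

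Apply (13) to $J_{K,b}$ and $J_K$. It shows that $X^{J_{K,b}}$ is nonpositive at $y_b$.

Suppose that K claims the edge from c to b, while K′ claims the edge from b to c. By (11) and (12), $X^{J_{K,b}}$ is positive on $U_{K'}$, and $X^{J_{K',c}}$ is positive on $U_K$. The symmetric difference of $J_{K,b}$ and $J_{K',c}$ is exactly $U_K\cup U_{K'}$. Thus all products in (13) are positive, a contradiction. The claims therefore extend to an orientation, and it meets every demand.—

PROOF OF (ii): Fix the orientation. For a vertex c, let O and I be its sets of out-neighbors and in-neighbors. Let I′ consist of the neighbors of I other than c, and I″ of the neighbors of I′ outside I ∪ I′. The sets {c}, O, I, I′, I″ are disjoint, since there are no cycles of length 3 or 4. By (3) there are linear forms p, u with the following values at the points $R_b$, and positive values at all others.

| | c | O | I | I′ | I″ |
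|---|---|---|---|---|---|
| p | 0 | 1 | 0 | 0 | 1/Δ² |
| u | 1 | 0 | 0 | 1/Δ | 1 |

For a large real μ, the same for all c, put

$$h_c=(\mu-\mu^{-1})\,p+(1-\mu^{-1})\,u+\mu^{-1}w.$$

This form is positive on P. It equals 1 at c, μ on O, and 1/μ on I.

(14) *If K, K′ have apexes c, c′, then $h_c$ and $h_{c'}$ are positive multiples of each other on $\Phi_K\cap\Phi_{K'}$.*

Assume c ≠ c′. By (4), the intersection is spanned by the points belonging to $V_K\cap V_{K'}$. This set has at most one member, or else it is an edge {c, c′}. If that edge leaves c, the two forms have values (1, μ) and (1/μ, 1) there.—

For K ∈ 𝒦 with apex b, determine $\tau_K$ by $h_b(a_K(\tau_K))=0$, and write $a_K=a_K(\tau_K)$. Since K is met twice,

$$0<\tau_K\le\frac1{2\mu-\Delta}.$$

We claim that $h_c(a_K)>0$ for all c ≠ b if μ is large. We have

$$h_c(a_K)\ge h_c(R_b)-\tau_K\sum_{b'\in N_K}h_c(R_{b'}).$$

With p, I, I′ referring to c, there are three cases.

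- If $p(R_b)>0$, the first term tends to infinity and the subtracted term stays bounded.
- If b ∈ I′, the first term tends to 1/Δ and the subtracted term is at most 1/(2Δ)+o(1).
- If b ∈ I, the first term is 1/μ and the subtracted term is at most (2−1/Δ+o(1))/(2μ−Δ).

This proves the claim.

Let P′ be the convex hull of P and the $a_K$ with K ∈ 𝒦. Then $h_c\ge0$ on P′, with equality only on the convex hull of the $a_K$ with apex c. By (4) and the incomparability of demands, this hull meets $\Phi_K$, for K with apex c, only in $a_K$. If K ∉ 𝒦, it does not meet $\Phi_K$ at all.

Fix μ so large that P′ lies in a neighborhood as in (8) and each $a_K$ has sign vector $Q_K$. By compactness, we can choose a bounded open polytope Ω ⊃ P′ in the space w = 1 that satisfies (8) and the following.

(15) *Let K have apex c. If $h_c\le0$ at a point of $\Phi_K\cap\overline\Omega$, then K ∈ 𝒦, and the point has the signs of $Q_K$ outside $U_K\cup Z_K$.*

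Let G be a set of linear forms whose positivity defines Ω. We may take their coefficients generic. Let $\mathcal A_1=\mathcal A_0\cup G$. By genericity, (5) also holds for the nonzero flats of $\mathcal A_1$.

A *ray* is half of a one-dimensional flat. Call an assignment s of signs ± to the rays of $\mathcal A_1$ *admissible* if it has two properties:

- On each two-dimensional flat, s agrees with the sign of some linear form.
- We have s = −sign z where z ≠ 0. On $\Phi_K$, with apex c, we have s = −sign $h_c$ where $h_c\ne0$.

Such an assignment exists. On the rays in $\Phi_K$ take the first nonzero sign among $-h_c,y_1,\dots,y_q$, and elsewhere take −sign z. By (5) and (14), this defines s unambiguously on all rays. A two-dimensional flat on which z vanishes lies in one $\Phi_K$, where s is lexicographic. On any other two-dimensional flat, s equals −sign z except possibly on two opposite rays, which receive opposite signs. In both cases a linear form induces s on the finitely many rays.

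Now let s be any admissible assignment. Enlarge $\mathcal A_1$ to $\mathcal A_2$ as in (7), and give each ray of $\mathcal A_2$ the sign of its standard part. By (7), these signs are again induced by a linear form on each two-dimensional flat. Las Vergnas' extension theorem [3, Theorem 7.1.8] states that this condition suffices for the oriented matroid of $\mathcal A_2$ to have an extension by an element x, in which the cocircuits nonzero at x are the rays with the given signs.

Delete all elements outside E ∪ {x} ∪ G, and take the fiber. By (8), it projects onto B. For t ∈ B, it contains (t, +) or (t, −) exactly if the closure of t ∩ Ω contains a vertex of $\mathcal A_2$ with that sign. We show in three steps that the fiber is $L_{\mathcal K}$.

First, every t ∈ B has a negative vertex. Some closed face of $\mathcal A_2$ in the closure of t ∩ Ω has a standard part Ψ meeting P. By (7), Ψ is a closed face of $\mathcal A_1$, and its vertices are standard parts of vertices of the original face. If z > 0 at one of them, we are done. Otherwise Ψ ∩ {z=0} is a face, and hence lies in some $\Phi_K$. As it meets P, the corresponding $h_c$ is positive at one of its vertices.

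Second, every $t\in A_{\mathcal K}$ has a positive vertex. For $t\in A_0$ this follows from (8). For K ∈ 𝒦 with apex c, take τ slightly larger than $\tau_K$, so that $a_K(\tau)\in\Omega$ and $h_c(a_K(\tau))<0$. Infinitely near this point is one at which the perturbed forms have sign vector $Q_K$. The vertices of the face containing it have standard parts in $\Phi_K$, and $h_c<0$ at one of them. That vertex lies in the closure of every cell belonging to $Q_K$.

Third, suppose t ∈ B has a positive vertex. If z < 0 at its standard part, then $t\in A_0$. Otherwise the standard part lies in some $\Phi_K$ and has $h_c\le0$. By (15), K ∈ 𝒦 and t belongs to $Q_K$.—

PROOF OF (iii): Keep the notation of the preceding proof, and let λ grade the orientation. Put $h(b)=\mu^{\lambda(b)}$ for vertices of the graph. For an auxiliary vertex b of a demand with apex c, put $h(b)=\mu^{\lambda(c)}h_c(R_b)$. Then

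$$h(K_\kappa)=\mu^{\lambda(c)}h_c(R_{K_\kappa})$$

for every demand K with apex c and every color κ.

Replace each $\xi_r(b)$ by $\xi_r(b)+\eta h(b)$, where η > 0 is small. By (6) and the genericity of G, the oriented matroid of $\mathcal A_1$ does not change. Its rays move continuously. On the moved flat $\Phi_K$ we have

$$z=\eta\sum_\kappa y_\kappa h(K_\kappa).$$

At a ray of this flat, z therefore has the sign that $h_c$ had at the original ray, whenever that sign was nonzero. Thus −z, perturbed slightly so as to vanish on no ray, induces an admissible assignment.

Adjoin the perturbed forms to the moved arrangement. These are lexicographic extensions. The resulting oriented matroid, and the correspondence between rays and their standard parts, depend only on the oriented matroid of $\mathcal A_1$. So for this assignment the extension constructed in (ii) is given by linear forms. Substituting small real numbers for the infinitesimals realizes $L_{\mathcal K}$.—

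PROOF OF (iv): A cube X of L that is not a cube of $L_\emptyset$ contains a member (t, +) with t positive on some $U_K$. By (9) and (10), all such t lie in $Q_K$. Hence X lies in $Q_K\times\{+,-\}$ and is nonnegative on $U_K$. Say that X *belongs to* K. It is then a cube of $L_{\{K\}}$.

Consider a minor on at most m elements. Suppose first that, for some K, all elements of $U_K$ are prescribed to be + or 0. By (10), cubes belonging to other demands violate the prescription. So we may take 𝒦 = {K}.

Otherwise, let 𝒦 consist of those demands K for which $U_K$ contains an element of the minor. The sets $U_K$ are disjoint, so |𝒦| ≤ m. For any other K, some element of $U_K$ is either prescribed to be − or erased. In the first case, no cube belonging to K contributes to the minor. In the second, changing the erased entry to − turns each contributing cube into a cube of $L_\emptyset$ with the same contribution. Thus L and $L_{\mathcal K}$ give the same minor, and *Theorem C* is proved.—
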